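# The Price of Guessing Contexts in Counterfactual Data Augmentation: One Guess Is Costly, Two Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual data augmentation can miss counterfactual invariance when it guesses the most likely context of each input. We ask how well any guessing rule can do, measured by the factor by which a representation's true invariance loss can exceed its loss on the augmented data. With one guess per input and $K\ge3$ contexts with prior $\pi$, the optimal worst-case factor is exactly $2/\max_z\pi_z$, or $2K$ for a uniform prior. The lower bound holds even for machines that know the causal model. In contrast, two suitably chosen guesses per input always give a factor below $168$, for all representations at once and any number of inputs and contexts. With $k$ guesses the factor is at most $2+O(k^{-1/2})$, and the limit $2$ is optimal.

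## 1 Introduction

A predictor that relies on a spurious feature may fail when the distribution of that feature shifts. Counterfactual invariance rules out this reliance (Veitch et al., 2021). It is often encouraged by counterfactual data augmentation (CDA), which pairs training inputs with edited versions of themselves (Garg et al., 2019; Kaushik et al., 2020). The edits are rarely exact. Joshi and He (2022) study edits that lack diversity. Feder et al. (2023) bound the out-of-distribution risk by terms that include the total variation error of the edits, assuming that the context of each training input is observed.

Mouli, Zhou and Ribeiro (2022), the work closest to ours, identify a bias that remains even when the editor is perfect. An editor must decide which hidden context produced an input before changing that context. They show that choosing the maximum a posteriori (MAP) context can impose too few constraints. As remedies, they propose sampling from the posterior or including every likely context. Their result concerns one rule and exact invariance. It leaves open how well other rules can do, and how many contexts an input needs.

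We answer both questions for approximate invariance. Theorem 1 constructs models in which every single-guess machine understates some representation's loss by a factor approaching $2/\max_z\pi_z$, and shows that this value is exact. Proposition 2 shows that further guesses help only gradually if they are read off the posterior. Theorem 3 shows that two guesses, coordinated across inputs, achieve an absolute constant.

Theorem 3 draws on spectral sparsification (Spielman and Srivastava, 2011) and interlacing polynomials (Marcus, Spielman and Srivastava, 2015b). The gap between one and two choices recalls the connectivity of random $k$-out graphs (Fenner and Frieze, 1982). A sparsifier may choose and reweight individual edges. Here each input has a fixed weight and its own budget, and a guess selects a whole distribution of edits. The higher-rank selection theorems of Brändén (2018) and Bownik (2024) bound the largest eigenvalue. Their error term $2\sqrt\varepsilon+\varepsilon$ exceeds $1$ at the trace $\varepsilon=1/2$ that two guesses provide. We therefore prove a selection lemma for the smallest eigenvalue that works with two choices (Lemma 4).

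## 2 Approximate Counterfactual Invariance

**Structural causal model.** We consider structural causal models (SCMs) $X=f(Z,U)$. The context $Z\in[K]$ has a prior $\pi$ with positive entries, and $U$ collects all other exogenous variables. We call a value of $U$ a *unit* and write $X_z=f(z,U)$. The input has countable support $\mathcal X$, marginal $p(x)$, and posterior $q_x(z)=P(Z=z\mid X=x)$.

Except in Theorem 3, $Z$ is independent of $U$, as in the examples of Mouli et al. (2022).

**Counterfactuals.** Draw $Z'\sim\pi$ independently of $(Z,U)$ and set $X'=f(Z',U)$. For a bounded representation $\Gamma:\mathcal X\to\mathbb R^d$ and a context with $q_x(z)>0$, let
$$\ell_\Gamma(x,z)=\mathbb E\big[\|\Gamma(x)-\Gamma(X')\|^2\mid X=x,\ Z=z\big].$$
This is the loss on the edits of $x$ made by a perfect editor who takes the context to be $z$.

**Definition 1 (Counterfactual loss).**
$$L_{\rm cf}(\Gamma)=\mathbb E\|\Gamma(X)-\Gamma(X')\|^2=\sum_xp(x)\sum_zq_x(z)\,\ell_\Gamma(x,z).$$

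The loss vanishes exactly when $\Gamma$ is counterfactual-invariant. For a one-hot classifier, $L_{\rm cf}/2$ is the probability that redrawing the context changes the prediction.

For each unit, put $\bar\Gamma=\sum_z\pi_z\Gamma(X_z)$ and $V=\sum_z\pi_z\|\Gamma(X_z)-\bar\Gamma\|^2$. Then
$$\sum_{z'}\pi_{z'}\|\Gamma(X_z)-\Gamma(X_{z'})\|^2=V+\|\Gamma(X_z)-\bar\Gamma\|^2,\qquad L_{\rm cf}(\Gamma)=2\,\mathbb EV.\tag{1}$$

## 3 Example: Reviews with Three Sentiments

Let $Z$ be one of three equally likely sentiments. Take a 3-regular bipartite graph on $n$ vertices and color its edges so that every vertex meets each of three colors once. The vertices are ambiguous reviews. The edges are reviewers, each of probability $w=2/(3n)$. Reviewer $e=(a,b)$, with $a$ on the left, writes $a$, $b$, or a private review $t_e$, as in Table 1.

| Color of $e=(a,b)$ | like | indifferent | dislike |
|---|---|---|---|
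| 0 | $a$ | $b$ | $t_e$ |
| 1 | $t_e$ | $a$ | $b$ |
| 2 | $b$ | $t_e$ | $a$ |

*Table 1: The review written by each reviewer under each sentiment.*

Guessing the sentiment of an ambiguous review attributes it to one reviewer. There are $n$ such reviews and $3n/2$ reviewers. Hence, whatever the guesses, at least a third of the reviewers are reached only through their private review.

Suppose that such a reviewer has $\Gamma(a)=0$, $\Gamma(b)=1$ and $\Gamma(t_e)=1/2$. This reviewer contributes $w/3$ to $L_{\rm cf}$, but only $(w/3)(1/6)$ to the loss on the augmented data. When the graph is an expander, we will find a $\Gamma$ for which almost all the loss arises in this way. The augmented data then understate the loss by a factor close to $6$.

## 4 CDA by a machine with a budget of guesses

**Definition 2 ($k$-guess machine).** A $k$-guess machine $g$ assigns to each input $x$ a distribution $g_x$ on at most $k$ contexts from $\operatorname{supp}(q_x)$. Its augmentation loss is
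$$L_g(\Gamma)=\sum_xp(x)\sum_zg_x(z)\,\ell_\Gamma(x,z).$$

The machine may depend on the entire SCM, but it is fixed before $\Gamma$ is chosen.

**Definition 3 (Bias factor).** $\operatorname{bias}(g)$ is the least $C$ such that $L_{\rm cf}(\Gamma)\le C\,L_g(\Gamma)$ for every bounded $\Gamma$. It is $\infty$ if there is no such $C$.

Thus any learner that reaches augmentation loss $\varepsilon$ has counterfactual loss at most $\operatorname{bias}(g)\,\varepsilon$. In these terms, Mouli et al. (2022) show that the MAP machine can have infinite bias. Sampling afresh from the posterior corresponds to $g_x=q_x$. It gives $L_g=L_{\rm cf}$ but uses up to $K$ contexts per input.

**Theorem 1 (The exact price of one guess).** *Fix a prior $\pi$ on $K\ge3$ contexts, and let $z^*$ be a context of largest prior probability $\pi_{\max}$.*

**(a)** *In every SCM with prior $\pi$, a machine that guesses $z^*$ whenever $q_x(z^*)>0$ has bias at most $2/\pi_{\max}$.*

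**(b)** *For every $\eta>0$, there is a finite SCM with prior $\pi$ in which every $1$-guess machine has bias at least $2/\pi_{\max}-\eta$. Binary classifiers alone witness a factor of at least $1/\pi_{\max}-\eta$.*

So the mode of the prior is a minimax-optimal guess. In the SCM of part (b), it is also a MAP guess and enforces exact invariance. The obstruction is therefore different from the one found by Mouli et al. (2022).

Appendix A.1 proves (b) in two steps. **(i)** We replace each reviewer of Section 3 by a chain of units, with too few shared inputs to reach them all. **(ii)** We cut an expander almost entirely through units that the guesses miss.

We next consider *posterior rules*, which set $g_x=\psi(q_x)$ for a fixed map $\psi$ that may depend on $\pi$. Let $T_\psi$ be the set of contexts $z$ such that $\psi(q)(z)>0$ whenever $q(z)>0$. Let $\pi_{[k]}$ be the sum of the $k$ largest prior probabilities.

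**Proposition 2 (Posterior rules).** *If $|T_\psi|\le K-2$, then $\psi$ has bias at least $2/\pi(T_\psi)$ in some finite SCM with prior $\pi$. For $k\le K-2$, the optimal worst-case bias of a $k$-guess posterior rule is exactly $2/\pi_{[k]}$.*

For a uniform prior this is $2K/k$. A rule that keeps only the $k<K$ most likely contexts, or discards contexts below a fixed positive threshold, has $T_\psi=\emptyset$ and so has infinite worst-case bias. The proof is in Appendix A.2.

## 5 Solution: two coordinated guesses

The dependence on $K$ disappears when a second guess is allowed and the guesses are chosen jointly. We can also allow the context to depend on the unit. Say that an SCM has *confounding at most $\rho$* if, almost surely,
$$\frac{P(Z=z\mid U)}{\pi_z}\le\rho\,\frac{P(Z=z'\mid U)}{\pi_{z'}}\qquad\text{for all }z,z'.$$
Independence is the case $\rho=1$. For $k\ge2$, define
$$\beta_k=\frac1k\Big(\frac{k}{\sqrt{k+1}}-1\Big)^2=1-O(k^{-1/2}).$$

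**Theorem 3 (Two guesses suffice).** *Let $k\ge2$ and $\rho\ge1$.*

**(a)** *Every SCM with confounding at most $\rho$ has a $k$-guess machine with bias at most $(1+\rho)/\beta_k$. Each $g_x$ can be taken uniform on a list of $k$ contexts, with repetitions allowed.*

**(b)** *For every $K>k$, there is an SCM with $K$ equally likely contexts and confounding at most $\rho$ in which every $k$-guess machine has bias at least $1+\rho$.*

For $\rho=1$, the upper bound is $84+48\sqrt3<168$ when $k=2$ and $24$ when $k=3$. For every $\rho$, the ratio of the two bounds tends to $1$ as $k$ grows.

Appendix A.3 proves (a) in two steps. **(i)** We use a random spanning tree to divide the loss on each counterfactual pair between its two inputs. After normalization, each input is then responsible for a matrix of trace at most one. **(ii)** We choose the contexts by the following lemma, proved in Appendix A.4.

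**Lemma 4 (Selection).** *Let $S_1,\dots,S_m$ be random real positive semidefinite matrices, each taking finitely many values. Suppose that $\sum_i\mathbb ES_i=I$ and $\operatorname{tr}\mathbb ES_i\le1$ for all $i$. For each $k\ge2$, there are values $S_{i,1},\dots,S_{i,k}$ in the support of $S_i$ such that*
$$\frac1k\sum_{i=1}^m\sum_{j=1}^kS_{i,j}\succeq\beta_kI.$$

## 6 Conclusions

For $K\ge4$ equally likely, unconfounded contexts, the optimal worst-case bias is $2K$ with one guess and $K$ with two guesses read off the posterior. With two coordinated guesses it is below $168$. Including all likely contexts is thus neither necessary nor sufficient for bounded bias.

These results concern ratios of population losses. Theorem 3 is an existence result that uses the SCM, and we have not given an efficient algorithm. Recent algorithms for the Kadison–Singer problem, such as that of Jadbabaie et al. (2026), may help for larger $k$. The best constant for two guesses, which lies between $2$ and $168$, remains open.

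## A Appendix

### A.1 Proof of Theorem 1

**(a)** By Definition 2, $L_g=\mathbb E\big[\frac{g_X(Z)}{q_X(Z)}\|\Gamma(X)-\Gamma(X')\|^2\big]$. Independence and (1) give
$$L_g(\Gamma)=\mathbb E\sum_z\pi_z\,\frac{g_{X_z}(z)}{q_{X_z}(z)}\Big(V+\|\Gamma(X_z)-\bar\Gamma\|^2\Big).\tag{2}$$
Almost surely $q_{X_{z^*}}(z^*)>0$, so the machine guesses $z^*$ at $X_{z^*}$. The term $z=z^*$ alone is then at least $\pi_{\max}\mathbb EV=\pi_{\max}L_{\rm cf}/2$.

**(b)** *The graph.* For arbitrarily large $n$, there is a 3-regular bipartite graph $G$ on $n$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt2$ (Marcus et al., 2015a). Call a vertex set $S$ *balanced* if $n/4\le|S|\le3n/4$. The number of edges leaving a balanced set is at least
$$(3-2\sqrt2)\,\frac{|S|(n-|S|)}n\ge\frac n{32}.\tag{3}$$
By König's theorem, $G$ has a proper edge coloring with colors in $\mathbb Z/3$.

*The SCM.* Partition $[K]$ into nonempty sets $J_0,J_1,J_2$, indexed modulo $3$. Consider an edge $e=(a,b)$ of color $j$, with $a$ on the left, and write $J_{j+2}=\{z_1,\dots,z_r\}$. Put $v_0=a$ and $v_r=b$. Create new inputs $v_1,\dots,v_{r-1}$ and $t_1,\dots,t_r$, and units $(e,1),\dots,(e,r)$, with
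$$f(z,(e,i))=\begin{cases}v_{i-1},&z\in J_j\cup\{z_1,\dots,z_{i-1}\},\\ t_i,&z=z_i,\\ v_i,&z\in J_{j+1}\cup\{z_{i+1},\dots,z_r\}.\end{cases}$$
All units, over all edges, have the same probability $w$. Call the inputs $t_i$ *private* and the others *shared*.

Under each context, a shared input is produced by exactly one unit. At a vertex of $G$, the three incident edges supply the context sets $J_0,J_1,J_2$. At an interior input $v_i$, units $(e,i)$ and $(e,i+1)$ supply complementary sets. Hence a shared input has probability $w$, and a guess at that input *selects* one unit. The private input $t_i$ has probability $w\pi_{z_i}$ and determines its unit.

*The missed units.* Fix a $1$-guess machine. Let $H$ be the spanning subgraph of $G$ containing each edge one of whose units is selected by one of its endpoints. An edge outside $H$ has $r$ units and only $r-1$ interior shared inputs. So it has a unit that no shared input selects.

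Each vertex selects a unit on just one edge. Thus every component of $H$ has at most as many edges as vertices. We claim that some balanced set $S$ is left by at most two edges of $H$.

If all components have at most $3n/4$ vertices, a union of components is balanced. Indeed, take one with at least $n/4$ vertices if it exists, and otherwise add components until the total reaches $n/4$.

If some component is larger, take a spanning tree of it, which omits at most one edge. Root the tree at a leaf, so that each vertex has at most two children. Let $S$ be a minimal rooted subtree, consisting of a vertex and all its descendants, with at least $n/4$ vertices. Then $|S|<n/2+1\le3n/4$. At most one tree edge and one omitted edge leave $S$, which proves the claim.

*The representation.* Set $\Gamma=\mathbf 1_S$ on the vertices of $G$. On an edge that does not leave $S$, extend $\Gamma$ as a constant. On an edge $e=(a,b)$ that leaves $S$, choose one unit $(e,i)$ and call it *broken*. If $e\notin H$, choose a unit that no shared input selects. Assign

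- $\Gamma(a)$ to $v_0,\dots,v_{i-1}$ and $t_1,\dots,t_{i-1}$;
- $\Gamma(b)$ to $v_i,\dots,v_r$ and $t_{i+1},\dots,t_r$;
- to $t_i$, the $\pi$-weighted average of $\Gamma(f(z,(e,i)))$ over $z\ne z_i$.

Then $\Gamma$ is constant on the inputs of each unbroken unit. On a broken unit, $\Gamma(t_i)=\bar\Gamma$. Moreover $V\ge\pi_{\min}/2$ there, where $\pi_{\min}=\min_z\pi_z$, because the values $0$ and $1$ both occur.

Let $\Sigma$ be the sum of $V$ over the broken units. By (1) and (3),
$$L_{\rm cf}=2w\Sigma,\qquad \Sigma\ge\pi_{\min}n/64.$$
By (1), the private inputs contribute at most $w\pi_{\max}\Sigma$ to $L_g$. A shared input contributes only if it selects a broken unit, and it then contributes at most $w$. At most two broken units are selected by shared inputs, and each contains two shared inputs. Therefore
$$\frac{L_g}{L_{\rm cf}}\le\frac{w\pi_{\max}\Sigma+4w}{2w\Sigma}\le\frac{\pi_{\max}}2+\frac{128}{\pi_{\min}n}.$$
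Taking $n$ large proves the first assertion.

For a binary classifier, instead give $t_i$ whichever of $0$ and $1$ has more prior mass among the other contexts of its broken unit. That value then has total mass $s\ge1/2$, so
$$(\Gamma(t_i)-\bar\Gamma)^2=(1-s)^2\le s(1-s)=V.$$
The private inputs now contribute at most $2w\pi_{\max}\Sigma$. The rest of the calculation is unchanged. ∎

### A.2 Proof of Proposition 2

Write $T=T_\psi$. For each $z\notin T$, choose a distribution $q^z$ with $q^z(z)>0$ and $\psi(q^z)(z)=0$.

Create a unit $u_0$ with distinct outputs $f(z,u_0)=x_z$. For every $z\notin T$, create a new input $y_z$. For every $z'\ne z$ with $q^z(z')>0$, add a unit that outputs $x_z$ under context $z'$ and $y_z$ otherwise. Give it probability
$$P(u_0)\,\frac{\pi_z\,q^z(z')}{\pi_{z'}\,q^z(z)},$$
and choose $P(u_0)$ so that the probabilities sum to one. The posterior at $x_z$ is then $q^z$ if $z\notin T$, and the point mass at $z$ if $z\in T$.

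At least two contexts lie outside $T$. So we can choose values $\Gamma(x_z)=\Gamma(y_z)$ for $z\notin T$, not all zero, with $\sum_{z\notin T}\pi_z\Gamma(x_z)=0$. Put $\Gamma(x_z)=0$ for $z\in T$. Only $u_0$ has $V>0$, and it has $\bar\Gamma=0$. By (1) and (2),
$$L_{\rm cf}=2P(u_0)V,\qquad L_g=\pi(T)P(u_0)V.$$
This proves the first assertion. For a $k$-guess rule, $T\subseteq\operatorname{supp}\psi(\pi)$, so $|T|\le k$ and the worst-case bias is at least $2/\pi_{[k]}$.

Conversely, let $T^*$ consist of $k$ contexts of largest prior probability. Let $g_x$ be $q_x$ conditioned on $T^*$ when $q_x(T^*)>0$, and a MAP guess otherwise. The ratio in (2) is at least $1$ for every $z\in T^*$. Hence $L_g\ge\pi_{[k]}\mathbb EV=\pi_{[k]}L_{\rm cf}/2$. ∎

### A.3 Proof of Theorem 3

**(a)** Both losses are sums over coordinates, so we may take $\Gamma$ to be real-valued. Let
$$W(x,y)=P(X=x,X'=y)=\mathbb E\sum_{z,z'}P(Z=z\mid U)\,\pi_{z'}\,\mathbf 1\{X_z=x,\ X_{z'}=y\}.$$
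Exchanging $z$ and $z'$ and using the confounding bound gives $W(x,y)\le\rho W(y,x)$. For $x\neq y$, put $c(x,y)=\min\{W(x,y),W(y,x)\}$. Then
$$L_{\rm cf}(\Gamma)\le(1+\rho)\sum_{\{x,y\}}c(x,y)\,(\Gamma(x)-\Gamma(y))^2.\tag{4}$$

*Dividing the loss.* Fix a finite set $F\subseteq\mathcal X$. Consider the graph on $F$ whose edges are the pairs with $c(x,y)>0$. Its Laplacian is $M=\sum_{\{x,y\}}c(x,y)b_{xy}b_{xy}^\top$, where $b_{xy}=e_x-e_y$.

In each component, draw a spanning tree with probability proportional to the product of its edge weights, and orient it toward a fixed root. By Kirchhoff's formula (Lyons and Peres, 2016, Chapter 4), an edge $\{x,y\}$ is present with probability $c(x,y)\,b_{xy}^\top M^+b_{xy}>0$. Here $M^+$ is the pseudoinverse.

Let $\theta(x,y)$ be the probability that this edge points from $x$ to $y$, given that it is present. Every vertex has at most one outgoing edge, so
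$$\theta(x,y)+\theta(y,x)=1,\qquad\sum_y\theta(x,y)\,c(x,y)\,b_{xy}^\top M^+b_{xy}\le1.\tag{5}$$
Here and below, sums over $y$ run over the neighbors of $x$.

*Choosing the contexts.* For $x\in F$ and $z\in\operatorname{supp}(q_x)$, define
$$N_{x,z}=p(x)\sum_y\frac{\theta(x,y)c(x,y)}{W(x,y)}\,P(X'=y\mid X=x,Z=z)\;b_{xy}b_{xy}^\top.$$
The fraction is at most one. Viewing $\Gamma$ as a vector indexed by $F$, we get
$$\Gamma^\top N_{x,z}\Gamma\le p(x)\,\ell_\Gamma(x,z).\tag{6}$$
Averaging over the posterior gives
$$\sum_zq_x(z)N_{x,z}=\sum_y\theta(x,y)c(x,y)\,b_{xy}b_{xy}^\top.$$
Let $S_x=(M^+)^{1/2}N_{x,z}(M^+)^{1/2}$ with $z\sim q_x$. By (5), the matrices $\mathbb ES_x$ sum to the identity on the range of $M$, and each has trace at most one.

Every $N_{x,z}$ vanishes on $\ker M$. Lemma 4 therefore gives contexts $z_{x,1},\dots,z_{x,k}$ with
$$\frac1k\sum_{x\in F}\sum_{j=1}^kN_{x,z_{x,j}}\succeq\beta_kM.$$
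(If $M=0$, any contexts will do.) Let $g^F$ use these lists on $F$ and arbitrary feasible lists elsewhere. By (6),
$$L_{g^F}(\Gamma)\ge\beta_k\sum_{\{x,y\}\subseteq F}c(x,y)\,(\Gamma(x)-\Gamma(y))^2.\tag{7}$$

If $\mathcal X$ is finite, take $F=\mathcal X$ and combine (4) and (7). Otherwise, let $F$ increase to $\mathcal X$. Each input has finitely many possible lists, so along a diagonal subsequence the list at each input is eventually constant. Let $g$ be the limiting machine. For bounded $\Gamma$, dominated convergence gives $L_{g^F}(\Gamma)\to L_g(\Gamma)$ along this subsequence. Thus (7) holds for $g$ with $F=\mathcal X$, and (4) finishes the proof.

**(b)** Let $U$ be uniform on $[K]$ and put $\alpha=1/(\rho+K-1)$. Given $U=i$, context $i$ has probability $\rho\alpha$ and produces $x_0$. Each other context has probability $\alpha$ and produces $y_i$. The prior is uniform and the confounding is at most $\rho$.

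A $k$-guess machine omits some context $i$ at $x_0$. Take $\Gamma=\mathbf 1_{\{y_i\}}$. A guess $z\ne i$ at $x_0$ implies $U=z$ and incurs no loss. The inputs $y_z$ with $z\ne i$ also incur none. The input $y_i$ has probability $(K-1)\alpha/K$ and incurs loss $1/K$ under every feasible guess. Hence
$$L_g=\frac{(K-1)\alpha}{K^2},\qquad L_{\rm cf}=\frac{(K-1)\alpha}{K^2}+\frac{\rho\alpha}K\cdot\frac{K-1}K=(1+\rho)L_g.\qquad∎$$

### A.4 Proof of Lemma 4

We adapt the multivariate barrier method of Marcus et al. (2015b) to the smallest root. To reach $k=2$, we process all $k$ copies of a matrix in one step. Repeated derivatives also play a role in the largest-root estimates of Leake and Ravichandran (2016).

A real polynomial is *real stable* if it has no zero with all arguments in the open upper half-plane $\mathbb H$. For positive semidefinite $n\times n$ matrices $B_1,\dots,B_N$, the *mixed characteristic polynomial* is
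$$\mu[B_1,\dots,B_N](t)=\prod_i(1-\partial_{y_i})\det\Big(tI+\sum_iy_iB_i\Big)\Big|_{y=0}.$$

We use four standard facts. For the first three, see Marcus et al. (2015b) and Bownik (2024, Lemmas 2.3 and 2.4). The fourth is the rational case of Chebotarev's theorem (Levin, 1980, Chapter VII).

- **(F1)** If $B_i\succeq0$ and $\sum_iB_i\succ0$, then $\det(\sum_iy_iB_i)$ is real stable. The operators $1+a\partial_j$ with real $a$ preserve real stability. Fixing a variable at a real value gives a real stable polynomial or zero. If $h$ is real stable, then $\operatorname{Im}(\partial_ih/h)\le0$ when all arguments lie in $\mathbb H$.
- **(F2)** The mixed characteristic polynomial is monic of degree $n$, real-rooted, and affine in each $B_i$.
- **(F3)** Suppose that all convex combinations of finitely many monic polynomials of equal degree are real-rooted. For each combination, one of the polynomials has largest root at most that of the combination. By the reflection $t\mapsto-t$, one also has smallest root at least that of the combination.
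- **(F4)** A real rational function mapping $\mathbb H$ into the closed lower half-plane has the form $c_0-bs+\sum_lc_l/(s-r_l)$, with $c_0,r_l$ real and $b,c_l\ge0$.

Put $\kappa=k^2/(k+1)$, which exceeds $1$ since $k\ge2$. For $\phi>0$, put
$$\delta=\frac{\kappa}{\phi+k},\qquad D=\Big(1+\frac1k\frac d{ds}\Big)^k.$$

**Lemma 5.** *Let $R(s)=\prod_l(1+a_ls)$, with $a_l\ge0$ and $\sum_la_l\le\phi$. Then $D[sR](-\delta)\ge0$ and $D[R](-\delta)\ge1$.*

*Proof.* We first show that
$$\frac{d^k}{ds^k}\Big[s\prod_l(1+b_ls)\Big]_{s=-\delta}\ge0\qquad\text{whenever }b_l\ge0\text{ and }0<\sigma:=\sum_lb_l\le\phi+k.\tag{8}$$
The left side is symmetric and multi-affine in the $b_l$, so a classical argument applies (see Hoeffding, 1956). Fix $\sigma$ and the number of variables, and take a minimizer with the fewest nonzero coordinates.

Suppose that two nonzero coordinates $b,b'$ differ. With $b+b'$ and all other coordinates fixed, the expression is affine in $bb'$. This product can be moved both up and down, so its coefficient is zero. We can then replace $(b,b')$ by $(b+b',0)$, contradicting the choice of minimizer.

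It therefore suffices to consider $s(1+\sigma s/r)^r$ for integers $r\ge1$. If $r<k$, its $k$th derivative is a nonnegative constant. If $r\ge k$, its $k$th derivative is
$$\Big(\frac\sigma r\Big)^{k-1}\frac{r!}{(r-k+1)!}\Big(1+\frac{\sigma s}r\Big)^{r-k}\Big(k+\frac{r+1}r\,\sigma s\Big).$$
This is nonnegative at $s=-\delta$, because $\sigma\delta\le\kappa\le kr/(r+1)<r$. This proves (8).

Apply (8) to the product $R(s)(1+ks/N)^N$ and let $N\to\infty$. The convergence to $R(s)e^{ks}$ is locally uniform on $\mathbb C$, so the derivatives converge. Since
$$\frac{d^k}{ds^k}\big[e^{ks}sR\big]=k^ke^{ks}D[sR],$$
the first assertion follows. The second follows by applying the first to each term of the sum in
$$R=1+\sum_la_l\,s\prod_{l'<l}(1+a_{l'}s).\qquad∎$$

Say that $v\in\mathbb R^m$ is *above* a polynomial $h$ if $h>0$ on $v+[0,\infty)^m$. Write $\Phi_i^h=\partial_ih/h$.

**Lemma 6.** *Let $h$ be real stable, let $v$ be above $h$, and suppose that $\Phi^h_j(v)\le\phi$. Put $\tilde h=(1+\partial_j/k)^kh$. Then $v-\delta e_j$ is above $\tilde h$, and $\Phi_i^{\tilde h}(v-\delta e_j)\le\Phi_i^h(v)$ for all $i$.*

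*Proof.* Let $u$ be any point above $h$. By (F1), the polynomial $R(s)=h(u+se_j)/h(u)$ is real-rooted. It has no root in $[0,\infty)$, so
$$R(s)=\prod_l(1+a_ls),\qquad a_l>0,\qquad\sum_la_l=\Phi_j^h(u).$$
The same argument applies in every coordinate. In particular, all $\Phi_i^h$ are nonnegative at points above $h$.

For $s\in\mathbb H$ we have $h(u+se_j)\ne0$. By (F1) and continuity, $s\mapsto\Phi_i^h(u+se_j)$ maps $\mathbb H$ into the closed lower half-plane. It is nonnegative for $s\ge0$, so $b=0$ in (F4). Its poles lie among the points $-1/a_l$. Hence there are $\gamma_l\ge0$ with
$$\Phi_i^h(u+se_j)=\Phi_i^h(u)-\sum_l\frac{\gamma_l\,s}{1+a_ls}.\tag{9}$$
This argument also applies in every coordinate. So each $\Phi_i^h$ is coordinatewise nonincreasing on the set of points above $h$.

For $u\ge v$ we therefore have $\Phi_j^h(u)\le\phi$, and Lemma 5 gives
$$\tilde h(u-\delta e_j)=h(u)\,D[R](-\delta)>0.$$
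Thus $v-\delta e_j$ is above $\tilde h$.

Now take $u=v$ and multiply (9) by $h(v+se_j)$:
$$\Phi_i^h(v)\,h(v+se_j)-\partial_ih(v+se_j)=h(v)\sum_l\gamma_l\,s\prod_{l'\ne l}(1+a_{l'}s).$$
Apply $D$ and set $s=-\delta$. The right side becomes nonnegative by Lemma 5. The left side becomes $\Phi_i^h(v)\,\tilde h(v-\delta e_j)-\partial_i\tilde h(v-\delta e_j)$. Dividing by $\tilde h(v-\delta e_j)>0$ proves the lemma. ∎

We now prove Lemma 4. Let $A_i=\mathbb ES_i$, and let $n$ be the dimension. Let $\mu_0$ be the mixed characteristic polynomial of the list containing $k$ copies of each $A_i/k$.

**Step 1: all roots of $\mu_0$ exceed $\beta_k$.** Put
$$h(y)=\det\Big(\sum_iy_iA_i\Big),\qquad Q=\prod_i(1+\partial_i/k)^k\,h.$$
Since $\sum_iA_i=I$ and $h$ is homogeneous of degree $n$,
$$\mu_0(t)=\Big[\prod_i(1-\partial_i/k)^kh\Big](t\mathbf 1)=(-1)^nQ(-t\mathbf 1).$$
Take $\tau=(\sqrt\kappa-1)/k>0$ and $\phi=1/\tau$, so that $\delta=\sqrt\kappa\,\tau$. The point $\tau\mathbf 1$ is above $h$, and $\Phi_i^h(\tau\mathbf 1)=\operatorname{tr}(A_i)/\tau\le\phi$ for all $i$.

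Apply Lemma 6 for $j=1,\dots,m$ in turn. Each step preserves real stability and the bounds $\Phi_i\le\phi$. We conclude that $(\tau-\delta)\mathbf 1$ is above $Q$. Since
$$\delta-\tau=(\sqrt\kappa-1)^2/k=\beta_k,$$
we have $\mu_0(t)\ne0$ for all $t\le\beta_k$.

**Step 2: selection.** Replace the $km$ arguments of $\mu_0$ one at a time, each copy of $A_i/k$ by a value of $S_i/k$. By (F2), the current polynomial is a convex combination of the possible new ones, and all their convex combinations are real-rooted. By (F3), some replacement does not decrease the smallest root.

We obtain matrices $B_{i,j}=S_{i,j}/k$ whose mixed characteristic polynomial $\mu$ has all its roots above $\beta_k$. Relabel them $B_1,\dots,B_N$.

**Step 3: from roots to eigenvalues.** Suppose that $n\ge2$. Let $e$ be a unit vector, and let $\nu$ be the mixed characteristic polynomial of the compressions of the $B_i$ to $e^\perp$. By (F1),
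$$\prod_i(1-\partial_{y_i})\det\Big(tI+s\,ee^\top+\sum_iy_iB_i\Big)\Big|_{y=0}=\mu(t)+s\,\nu(t)$$
is real stable in $(t,s)$. For $t\in\mathbb H$, both $\mu(t)$ and $\nu(t)$ are nonzero by (F2), and stability gives $-\mu(t)/\nu(t)\notin\mathbb H$. Hence $\nu/\mu$ maps $\mathbb H$ into the closed lower half-plane.

This function vanishes at infinity. By (F4), it equals $\sum_lc_l/(t-r_l)$, where the $r_l$ are roots of $\mu$ and the $c_l\ge0$ are not all zero. So $\nu$ has no root below the smallest root of $\mu$.

Given any unit vector $v$, compress repeatedly until only the line spanned by $v$ remains. The smallest root never decreases, and the final polynomial is $t-v^\top(\sum_iB_i)v$. Hence $v^\top(\sum_iB_i)v\ge\beta_k$ for every unit vector $v$, which proves Lemma 4. ∎
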